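# A ONE-STEP LYAPUNOV PROOF OF THE DISTRIBUTED MINIMUM ERROR ESTIMATE IN CONVEX MULTI-OBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lou and Wang showed how a network of agents can estimate the smallest $\varepsilon$ for which several convex objectives have a common $\varepsilon$-optimal solution in a compact convex set. The network is strongly connected, with self-loops and doubly stochastic weights. We give a short, self-contained proof of their estimate, with the original iteration counts. The underlying convergence theorem is obtained by summing a single one-step inequality. Its Lyapunov function contains a Huber function of the agents' disagreement, which replaces the usual consensus analysis along the trajectory. The resulting bound is two-sided, holds for all stepsizes in $(0,1]$, and is no larger than the original one. An example shows that the printed convergence theorem needs two corrections, one to its lower bound and one to an index. We prove it in the corrected form.

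**Key words:** *multi-objective optimization, distributed algorithms, ε-optimal solutions, Lyapunov functions*

**Mathematics Subject Classification:** *90C29, 68W15*

## 1 Introduction

Several objectives seldom share a minimizer, and it is natural to ask how far they are from doing so. Lou and Wang [3] measured this by the minimum error $M$, the least tolerance within which one feasible point is optimal for every objective. They estimated $M$ over a network in which each agent knows one objective but not its optimal value.

Their analysis has two main statements. Theorem 3.3 of [3] bounds the error of a distributed subgradient algorithm and contains most of the work. Theorem 4.2 of [3] turns that bound into an estimate of $M$. The proof of the former expands the iterates in powers of the adjacency matrix, imports a geometric mixing estimate, and bounds a double sum over past stepsizes. Our proof needs none of these steps. Under the standing assumptions of Section 2, and for feasible initial points, we obtain the following.

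- One Lyapunov function satisfies a one-step inequality of the same form as in the centralized subgradient method. Summing it proves the convergence theorem for every exponent $p\ge2$ and all stepsizes in $(0,1]$, with constants no larger than those of [3].
- The same inequality bounds the error from below. This replaces the lower bound $0$ in [3, Theorem 3.3], which is false. Our bound concerns the average at time $k$, as do the proof and the applications in [3]. The printed upper bound, with index $k+1$, follows for nonincreasing stepsizes and fails for general ones.
- The estimate of $M$ holds with the iteration counts of [3], although its original proof uses the false lower bound.

Section 2 fixes the notation and the problem. Section 3 reviews earlier arguments and proves the convergence theorem. Section 4 deduces the estimate of $M$, and Section 5 concludes.

## 2 Preliminaries and Problem Formulation

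### 2.1 Notation and Terminology

We write $|\cdot|$ for the Euclidean norm, a prime for transposition, and $\mathbf 1$ for the all-ones vector. Let $n\ge2$. For $x,y\in(\mathbb R^m)^n$ put
$$\langle x,y\rangle=\frac1n\sum_i x_i'y_i,\qquad \|x\|^2=\langle x,x\rangle,\qquad \bar x=\frac1n\sum_i x_i,\qquad d(x)=\|x-\bar x\|,$$
where a point $u\in\mathbb R^m$ is identified with $(u,\dots,u)$. The *disagreement* $d$ is a seminorm with $d(x)\le\|x\|$, and
$$\|x-u\|^2=|\bar x-u|^2+d(x)^2\qquad(u\in\mathbb R^m).\tag{2.1}$$

Let $X\subset\mathbb R^m$ be nonempty, compact and convex, and let $P_X$ be the projection onto $X$. If $y,u\in X^n$, $\alpha>0$ and $y_i^+=P_X(y_i-\alpha s_i)$, then nonexpansiveness of $P_X$ gives
$$\|y^+-y\|\le\alpha\|s\|,\qquad 2\alpha\langle s,y-u\rangle\le\|y-u\|^2-\|y^+-u\|^2+\alpha^2\|s\|^2.\tag{2.2}$$

As in [3], the adjacency matrix $A=(a_{ij})$ is doubly stochastic, has a positive diagonal, and induces a strongly connected graph. We write $(Ax)_i=\sum_j a_{ij}x_j$ and $\rho=\max\{|Av|:v\perp\mathbf 1,\ |v|=1\}$. Then
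$$\overline{Ax}=\bar x,\qquad d(Ax)\le\rho\, d(x).\tag{2.3}$$
With $\zeta$ the least positive entry of $A$, the network constants of [3] are
$$\sigma=(1-\zeta^{n-1})^{1/(n-1)}\in(0,1),\qquad c_0=\frac{2\sqrt n\,(1+\zeta^{1-n})}{\sigma(1-\zeta^{n-1})}.$$
Note that $c_0\ge c_0\sigma\ge4$. Our convergence theorem needs only the familiar fact $\rho<1$. The following form also lets us compare constants.

**Lemma 2.1.** $\rho\le\sigma$.

*Proof.* Let $B=\cdots AA'A$ be the alternating product with $n-1$ factors. Take a unit vector $v\perp\mathbf 1$ with $A'Av=\rho^2v$. Since $B'B=(A'A)^{n-1}$, we have $|Bv|=\rho^{n-1}$.

Multiplication by $A$ or $A'$ strictly enlarges the support of a nonzero nonnegative vector, unless that support is full. Hence every entry of $B$ is positive, and so is at least $\zeta^{n-1}$. The matrix $B-\zeta^{n-1}\mathbf 1\mathbf 1'$ is therefore nonnegative, with all row and column sums equal to $1-n\zeta^{n-1}$. By the Cauchy–Schwarz inequality its norm is at most this number. It maps $v$ to $Bv$, so $\rho^{n-1}\le1-n\zeta^{n-1}\le\sigma^{n-1}$. □

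### 2.2 Problem Formulation

Let $f_1,\dots,f_n:\mathbb R^m\to\mathbb R$ be convex and put $f_i^*=\min_Xf_i$. We exclude the trivial case in which all $f_i$ are constant on $X$. The minimum error is
$$M=\min_{u\in X}\max_i\,(f_i(u)-f_i^*).$$
Fix $p\ge2$ and define
$$G(x)=\frac1n\sum_i(f_i(x_i)-f_i^*)^p\quad(x\in X^n),\qquad N=\min_{u\in X}G(u),\qquad X^*=\arg\min_{u\in X}G(u).$$
Comparing a mean with a maximum gives
$$M^p/n\le N\le M^p.\tag{2.4}$$

Let $L_0$ be the largest norm of a subgradient of any $f_i$ on $X$, and set
$$\Delta=\max_{i,\,u\in X}(f_i(u)-f_i^*),\qquad L_2=pL_0\Delta^{p-1}.$$
On $[0,\Delta]$ the function $t^p$ is convex and increasing, with slope at most $p\Delta^{p-1}$. Thus $G$ is convex and $L_2$-Lipschitz on $X^n$ with respect to $\|\cdot\|$.

## 3 Distributed Subgradient Algorithms

We first discuss earlier convergence proofs, then recall the algorithm of [3] and analyze it.

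### 3.1 Literature Review on Convergence Proofs

The distributed subgradient method was analyzed by Nedić and Ozdaglar [6], and its projected form in [7, 10]; see [5] for a survey. The customary proof has two stages. A descent inequality is obtained with a disagreement term left over, and that term is estimated separately by unrolling the network dynamics. This is the route taken in [3]. Separate disagreement estimates also appear in [9] and in the recent work [11, Lemma 3.1], under regularity conditions on the stepsizes.

For smooth objectives, Lyapunov functions with a quadratic disagreement term are well known; see [12] and [1, Lemma 14]. We borrow that idea and replace the square by Huber's function [2]. This choice gives the bound of [3] for arbitrary stepsizes in $(0,1]$, and it is the only ingredient we put forward as new.

Inequality (2.2) and its centralized use are classical [8]. The treatment of the unknown values $f_i^*$ in Lemma 3.1 follows [3]. Contraction of the disagreement is studied in [4], and the support argument in Lemma 2.1 is standard [5, Lemma 2].

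### 3.2 The Algorithm of Lou and Wang

Let $0<\alpha_k\le1$, $\lambda_k=\sum_{r=0}^k\alpha_r$ and $Q_k=\sum_{r=0}^k\alpha_r^2$. A hat denotes the weighted time average, so that $\hat x(k)=\lambda_k^{-1}\sum_{r=0}^k\alpha_rx(r)$. Starting from $z(0)=x(0)\in X^n$, the agents compute
$$\begin{cases}
z_i(k+1)=P_X\big(z_i(k)-\alpha_ku_i(k)\big),& u_i(k)\in\partial f_i(z_i(k)),\\
w_i(k+1)=f_i(\hat z_i(k+1)),\qquad y(k)=Ax(k),\\
s_i(k)=p\big(f_i(y_i(k))-w_i(k+1)\big)^{p-1}v_i(k),& v_i(k)\in\partial f_i(y_i(k)),\\
x_i(k+1)=P_X\big(y_i(k)-\alpha_ks_i(k)\big).
\end{cases}\tag{3.1}$$

The base of the power in (3.1) can be negative. For $t<0$ and a noninteger exponent $\mu$, we allow any one of the readings $t^\mu=|t|^\mu$, $-|t|^\mu$ or $0$. In every case,
$$|t^\mu-\tau^\mu|\le\mu\max\{|t|,|\tau|\}^{\mu-1}|t-\tau|\qquad(\mu\ge1).\tag{3.2}$$

Fix $x^*\in X^*$. The remaining constants of [3, Theorem 3.3] are
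$$L_1=pL_0\sup_{i,k}|f_i(y_i(k))-w_i(k+1)|^{p-1},$$
$$L_3=p(p-1)L_0\max_{i;\ u,v\in X}|u-x^*|\,|f_i(u)-f_i(v)|^{p-2},$$
with $0^0=1$. Thus $\|s(k)\|\le L_1\le L_2$. Finally, put
$$\delta_i=\operatorname{dist}\big(x_i(0),\arg\min\nolimits_Xf_i\big),\qquad \delta^2=\frac1n\sum_i\delta_i^2,\qquad e_k=\frac{\delta^2+L_0^2Q_k}{2\lambda_k}.$$

**Lemma 3.1.** *For every $r\ge0$,*
$$\frac1n\sum_i|w_i(r+1)-f_i^*|\le e_{r+1},\qquad G(y(r))-N\le\langle s(r),y(r)-x^*\rangle+L_3e_{r+1}.$$

*Proof.* Apply (2.2) to the $z$-iteration, comparing $z_i$ with the minimizer of $f_i$ on $X$ nearest to $z_i(0)$. The subgradient inequality and summation give
$$\sum_{t=0}^{r+1}\alpha_t\,\frac1n\sum_i\big(f_i(z_i(t))-f_i^*\big)\le\lambda_{r+1}e_{r+1}.$$
Since $w_i(r+1)\ge f_i^*$, Jensen's inequality yields the first claim.

Let $\tilde s$ be $s(r)$ with each $w_i(r+1)$ replaced by $f_i^*$. Convexity gives $G(y(r))-N\le\langle\tilde s,y(r)-x^*\rangle$. By (3.2),
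$$(\tilde s_i-s_i(r))'(y_i(r)-x^*)\le L_3|w_i(r+1)-f_i^*|.$$
Averaging over $i$ proves the second claim. □

### 3.3 A Convergence Result

**Theorem 3.2.** *Under the assumptions of Section 2, run (3.1) with $p\ge2$ and any stepsizes in $(0,1]$. Then for every $k\ge0$,*
$$|G(\hat x(k))-N|\le\frac{R(k)}{\lambda_k},$$
*where*
$$R(k)=\frac12|\bar x(0)-x^*|^2+\frac{3L_2}{1-\rho}\big(d(x(0))+L_1Q_k\big)+\frac{L_1^2}2Q_k+L_3\sum_{r=0}^k\alpha_re_{r+1}.$$

*Proof.* Put $b=L_1/(1-\rho)$ and consider the Huber function
$$\psi(t)=\max_{0\le a\le1}\Big(at-\frac b2a^2\Big),\qquad t\ge0.$$
It is convex and nondecreasing, $0\le\psi(t)\le t$, and $\psi(b\alpha)=b\alpha^2/2$ for $\alpha\in[0,1]$. On $X^n$ define
$$V(x)=\frac12|\bar x-x^*|^2+\frac{3L_2}{1-\rho}\,\psi(d(x)),\qquad \Phi(x)=G(\bar x)-N+L_2d(x).$$
The function $\Phi$ is convex. Moreover $|G-N|\le\Phi$, because $G(\bar x)\ge N$ and $G$ is $L_2$-Lipschitz. We claim that
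$$\alpha_r\Phi(x(r))\le V(x(r))-V(x(r+1))+\Big(\frac{L_1^2}2+3L_2b\Big)\alpha_r^2+L_3\alpha_re_{r+1}.\tag{3.3}$$
Summing (3.3) over $r=0,\dots,k$ and applying Jensen's inequality gives $\lambda_k\Phi(\hat x(k))\le R(k)$, which proves the theorem.

To prove (3.3), abbreviate $\alpha_r,x(r),y(r),s(r),x(r+1)$ by $\alpha,x,y,s,x^+$, and put $d=d(x)$, $d^+=d(x^+)$. By (2.3), $\bar y=\bar x$ and $\|y-\bar x\|=d(y)\le\rho d$. The Lipschitz property and Lemma 3.1 give
$$\Phi(x)\le G(y)-N+2L_2d\le\langle s,y-x^*\rangle+2L_2d+L_3e_{r+1}.\tag{3.4}$$

By the first inequality in (2.2), $|d^+-d(y)|\le L_1\alpha$. Hence
$$d(y)^2-(d^+)^2\le2d(y)\big(d(y)-d^+\big)\le2L_2\alpha d.$$
The second inequality in (2.2), split by (2.1), therefore gives
$$\alpha\langle s,y-x^*\rangle\le\frac12|\bar x-x^*|^2-\frac12|\bar x^+-x^*|^2+L_2\alpha d+\frac{L_1^2}2\alpha^2.\tag{3.5}$$

Finally, $d^+\le\rho d+L_1\alpha=\rho d+(1-\rho)b\alpha$, so $\psi(d^+)\le\rho\psi(d)+(1-\rho)b\alpha^2/2$. Taking $a=\alpha$ in the definition of $\psi(d)$, we obtain
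$$\alpha d\le\psi(d)+\frac b2\alpha^2\le\frac{\psi(d)-\psi(d^+)}{1-\rho}+b\alpha^2.\tag{3.6}$$
Adding $\alpha$ times (3.4) and $3L_2$ times (3.6) to (3.5) gives (3.3). □

We now compare $R(k)$ with the quantity $R_0$ of [3, Theorem 3.3]. In our notation it is
$$R_0(k)=\beta_0+\beta_1Q_k+L_3\sum_{r=0}^k\alpha_re_{r+1},$$
where
$$\begin{aligned}
\beta_0&=\frac1{2n}\sum_i\operatorname{dist}(x_i(0),X^*)^2+2L_2\max_{i,j}|x_i(0)-x_j(0)|+\frac{2L_2c_0\sigma}{1-\sigma}|x(0)|,\\
\beta_1&=\frac{L_1^2}2+4L_1L_2+\frac{2c_0\sqrt n\,L_1L_2}{1-\sigma}.
\end{aligned}$$
In [3], the point $x^*$ that enters $L_3$ is left free and is optimized at the end. From now on we take $x^*=P_{X^*}(\bar x(0))$, which minimizes $\|x(0)-x^*\|$ over $X^*$. Any larger value of $L_3$, such as its maximum over $X^*$, may also be used.

**Corollary 3.3.** *In the setting of Theorem 3.2,*
$$|G(\hat x(k))-N|\le R_0(k)/\lambda_k.$$
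*If the stepsizes are nonincreasing, then also $|G(\hat x(k+1))-N|\le R_0(k)/\lambda_k$.*

*Proof.* By convexity, $|\bar x(0)-x^*|^2\le\frac1n\sum_i\operatorname{dist}(x_i(0),X^*)^2$. Together with $\rho\le\sigma$, $c_0\sigma\ge4$ and $d(x(0))\le|x(0)|$, this gives $R(k)\le R_0(k)$.

Running weighted means of a nonincreasing sequence are nonincreasing. So if $\alpha_k$ is nonincreasing, the same holds in turn for $Q_k/\lambda_k$, for $e_k$, and for $R_0(k)/\lambda_k$. □

The statement printed in [3] is $0\le G(\hat x(k+1))-N\le R_0(k)/\lambda_k$. The next example shows that both departures from it are necessary. It is not used in any proof.

**Example 3.4.** Let $n=p=2$, $X=[-9,9]$, $a_{ij}=1/2$ and $x(0)=0$. For an integer $c\ge3$, take $f_1(u)=c|u+1|$ and $f_2(u)=c|u-1|$, with subgradient $0$ at the kinks. Then $N=c^2$ and $X^*=\{0\}$. Put $K=c^4$ and
$$\alpha_r=c^{-4}\ \ (r<K),\qquad\alpha_K=9c^{-2},\qquad\alpha_r=1\ \ (r>K).$$
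By symmetry, $x_2(r)=-x_1(r)$ and $y(r)=0$. Consequently
$$z_1(r)=-\min\{rc^{-3},1\},\quad x_1(r+1)=P_X\big(2c^2\alpha_r\hat z_1(r+1)\big)\le0,\quad G(\hat x(r))=c^2(1+\hat x_1(r))^2.$$
Since $\hat x_1(1)=-c^{-5}/2$, we have $G(\hat x(1))<N$. Thus the lower bound $0$ fails.

Next, $\hat z_1(K+1)\le-1/2$, so $x_1(K+1)=-9$. As $\lambda_{K+1}\le3$, it follows that $\hat x_1(K+1)\le-3$ and $G(\hat x(K+1))-N\ge3c^2$. On the other hand, $\beta_0=0$, $\beta_1=O(c^4)$, $Q_K=82c^{-4}$ and $L_3=18c$. Also $\alpha_re_{r+1}=O(1/(r+1))$ for $r<K$, and $\alpha_Ke_{K+1}=O(1)$. Since $\lambda_K\ge1$, we get $R_0(K)/\lambda_K=O(c\ln c)$. Thus the upper bound with index $k+1$ fails for large $c$.

**Remark 3.5.** Both regimes of the Huber function are used. Its quadratic part makes the cost in (3.6) of order $\alpha^2$. Its linear part makes $V(x(0))$ grow only linearly with the initial disagreement. The pure square $t^2/(2b)$ would instead produce the term $3L_2d(x(0))^2/(2L_1)$, which has no counterpart in $R_0$.

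## 4 Minimum Error Estimation

It remains to substitute the parameters of [3]. Take $\alpha_r=1/\sqrt{r+1}$. After $k+1$ steps of (3.1), the agents run the averaging iteration
$$q_i(0)=\big(f_i(\hat x_i(k))-w_i(k+1)\big)^p,\qquad q(t+1)=Aq(t).\tag{4.1}$$

To state the iteration counts, put
$$\ell_k=1+\ln(k+1),\qquad\phi(k)=\frac{\ell_k^2}{\sqrt{k+2}-1},\qquad\kappa(\eta)=\min\{k\ge1:\phi(k)\le\eta\},$$
$$c_3=\frac{L_3L_0^2}4,\qquad c_2=\frac{\beta_1}2+c_3+\frac{L_3\delta^2}8,\qquad c_1=\frac{\beta_0}2+\frac52c_3+\frac{L_3\delta^2}4.$$
Let $L_4$ be any number at least $p\Delta^{p-1}$; the constant $L_4$ of [3] is one. For $\epsilon>0$, the counts of [3] are
$$\begin{aligned}
K_0&=\max\Big\{\Big(1+\frac{L_4\max_i\delta_i^2}{2\epsilon}\Big)^2,\ \kappa\Big(\frac{2\epsilon}{L_4L_0^2}\Big)\Big\},\\
K_1&=\max\Big\{1,\ \exp\Big(\frac{c_1}{c_2}-1\Big),\ \exp\Big(\frac{c_2}{c_3}-1\Big),\ \kappa\Big(\frac\epsilon{3c_3}\Big),\ K_0\Big\},\\
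K_2&=\frac{\ln\big(\epsilon/(c_0|q(0)|)\big)}{\ln\sigma}\qquad(K_2=0\text{ if }q(0)=0).
\end{aligned}$$

**Theorem 4.1.** *Under the assumptions of Section 2, run (3.1) and (4.1) with $p\ge2$ and $\alpha_r=1/\sqrt{r+1}$. For all integers $k\ge K_1$ and $t\ge\max\{K_2,0\}$, and every agent $j$,*
$$\big(\max\{q_j(t)-3\epsilon,0\}\big)^{1/p}\le M\le n^{1/p}\big(q_j(t)+3\epsilon\big)^{1/p}.$$
*In particular, $M=0$ implies $q_j(t)\le3\epsilon$ for every $j$.*

*Proof.* By (2.4), it suffices to show $|q_j(t)-N|\le3\epsilon$.

We first record some numerical bounds. Comparison with integrals gives $Q_k\le\ell_k$ and $2(\sqrt{k+2}-1)\le\lambda_k\le2\sqrt{k+1}$. Hence
$$\sum_{r=0}^k\frac{\alpha_r}{\lambda_{r+1}}\le\frac1{\lambda_1}+\sum_{r=1}^k\frac{\alpha_r}{\lambda_r}\le\frac1{\lambda_1}+\ln\lambda_k\le1+\frac{\ell_k}2.$$
The values $\phi(1),\dots,\phi(20)$ lie in $[3.9,4.8]$. For $k\ge20$, $\phi$ decreases, being the product of the decreasing factors $\ell_k^2/\sqrt{k+1}$ and $(\sqrt{k+2}+1)/\sqrt{k+1}$. Therefore $\phi(k)\le\frac54\eta$ whenever $k\ge\kappa(\eta)$.

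Since $Q_{k+1}\le\ell_k+\frac12$, we obtain
$$\frac{R_0(k)}2\le\frac{\beta_0+\beta_1\ell_k}2+\frac{L_3}4\Big(1+\frac{\ell_k}2\Big)\Big(\delta^2+L_0^2\big(\ell_k+\tfrac12\big)\Big)\le c_1+c_2\ell_k+c_3\ell_k^2.$$
For $k\ge K_1$ we have $c_1\le c_2\ell_k\le c_3\ell_k^2$. Corollary 3.3 then gives
$$|G(\hat x(k))-N|\le3c_3\phi(k)\le\tfrac54\epsilon.$$
By (3.2), Lemma 3.1 and $k\ge K_0$,
$$|\bar q(0)-G(\hat x(k))|\le L_4e_{k+1}\le\frac{L_4\delta^2}{4(\sqrt{k+3}-1)}+\frac{L_4L_0^2}4\phi(k+1)\le\tfrac12\epsilon+\tfrac58\epsilon.$$
By (2.3), Lemma 2.1 and $t\ge K_2$,
$$|q_j(t)-\bar q(0)|\le\sigma^t|q(0)|\le\epsilon/c_0\le\tfrac14\epsilon.$$
These three errors add up to less than $3\epsilon$. □

## 5 Conclusions

The convergence theorem of Lou and Wang, with two necessary corrections, follows by summing the one-step inequality (3.3). The consensus analysis along the trajectory is replaced by (3.6), which uses only the definition, monotonicity and convexity of the Huber function. Their estimate of the minimum error then holds with its original iteration counts.
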